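# Scheduled Sampling under Many Sensor Failures: Tight Approximation Bounds for Single-Hop and Tree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sampling schedule reads at most $k$ of $n$ sensors per round. An adversary who knows the schedule, but not the current plan, disables $\tau$ sensors. For every $k$ and every $1\le\tau\le n/2$, we determine up to a constant factor how well the best schedule can be approximated when the utility is monotone, submodular and given by a value oracle. In randomized polynomial time the optimal factor is $\Theta(1+\min\{\sqrt{k/\log n},\,\tau/k\})$ for single-hop networks and $\Theta(1+\min\{\sqrt{k/\log n},\,\sqrt{\tau/\log n},\,n/k\})$ for routing trees. Both can be as large as $\Theta((n/\log n)^{1/3})$. The lower bounds count oracle queries and hold for joint entropy functions. On every network, a factor $O(1/\epsilon)$ is achievable if the schedule is compared with the optimum for $(1+\epsilon)\tau$ failures, where $0<\epsilon\le1/2$. This dependence on $\epsilon$ is optimal.**

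## I. Introduction

A sensor network can save energy by reading a few sensors at a time and inferring the others. Rotating among several such sampling plans also protects against failures, since no sensor is needed in every round. Limam and Naouach [1] model this as a zero-sum game between a scheduler and an adversary, with the entropy of the delivered readings as payoff. For one failure in a single-hop network, they compute a schedule that attains a $1-1/e$ fraction of the optimum, up to a small additive error.

They present that case as a proof of concept for general failure events and communication models. Their method, however, keeps one weight per failure event, and $\tau$ failures give $\binom n\tau$ events. This leaves open the regime in which rotation matters most: once $\tau\ge k$, the adversary can silence any fixed plan of $k$ sensors.

We settle the approximability of this game, up to constant factors, for single-hop networks and for multi-hop networks with a fixed routing tree. We assume that $\tau\le n/2$ and that the utility is a monotone submodular function accessed through its values. A polynomial-time constant-factor approximation then exists:

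- on single-hop networks, exactly when $\tau=O(k)$ or $k=O(\log n)$;
- on trees, exactly when $\min\{k,\tau\}=O(\log n)$ or $k=\Omega(n)$.

Outside these ranges we give matching algorithms and lower bounds, which also cover superpolynomial query budgets. For example, when $k=\tau=\sqrt n$, adding a second hop raises the optimal factor from a constant to $\Theta(n^{1/4}/\sqrt{\log n})$.

Section II defines the game and states the results. Section III develops the scheduling algorithms, and Section IV proves the lower bounds. Section V reviews earlier work, and Section VI describes what remains open.

## II. The Robust Sampling Problem with Many Failures

Let $V$ be a set of $n$ sensors. A *utility* is a monotone submodular function $f:2^V\to\mathbb R_{\ge0}$ with $f(\varnothing)=0$. The main example is the joint entropy $f(A)=H(\mathcal X_A)$ of discrete readings. We write $f(i\mid W)=f(W\cup\{i\})-f(W)$. Algorithms learn $f$ by querying its values. Queries, arithmetic operations and biased coin flips have unit cost.

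### A. Problem Modelling

A *network* is a connected undirected graph on $V$ and a sink $o$. If the sensors in $F$ fail, the *survivors* $S(F)$ are the sensors joined to $o$ by a path avoiding $F$. Sensors that are not sampling still relay. A *star* centred at $o$ models single-hop communication, a *tree* models fixed routes, and a general graph allows rerouting. Put $\mathcal S_\tau=\{S(F):|F|\le\tau\}$.

A *plan* is a set of at most $k$ sensors, and a *strategy* is a distribution $p$ on plans. A *schedule* is a strategy that is uniform on an explicit list of plans. Define

$$\mathrm{val}_\tau(p)=\min_{S\in\mathcal S_\tau}\mathbb E_{A\sim p}f(A\cap S),\qquad \mathrm{OPT}_\tau=\max_p\mathrm{val}_\tau(p).$$

The case solved in [1] is the star with $\tau=1$.

### B. The Optimal Approximation Factor

We compare $\mathrm{val}_\tau(p)$ with $\mathrm{OPT}_{\tau+r}$, where $r$ is a *slack*. Ordinary approximation is the case $r=0$. A further parameter $\ell$ measures the computational budget. Throughout, all parameters are integers with

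$$1\le k\le n,\qquad 1\le\tau\le n/2,\qquad 0\le r\le n/4,\qquad \ell\ge\log_2n.$$

Set

$$\rho_{\rm star}=1+\min\Big\{\sqrt{\frac k\ell},\ \frac\tau k,\ \frac\tau{r+1}\Big\},\qquad 
\rho_{\rm tree}=1+\min\Big\{\sqrt{\frac k\ell},\ \sqrt{\frac\tau\ell},\ \frac nk,\ \frac\tau{r+1}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for stars with $\rho=\rho_{\rm star}$, and for trees with $\rho=\rho_{\rm tree}$.*

*(a) For every utility, a randomized algorithm running in time $2^{O(\ell)}$ returns a schedule $p$ of $O(n^2k)$ plans such that, with probability at least $2/3$,*
$$\mathrm{val}_\tau(p)\ge \mathrm{OPT}_{\tau+r}/(C\rho).$$

*(b) For every randomized algorithm that makes at most $2^\ell$ queries and returns a strategy $p$, there are a network of the given type and a joint entropy function with $\mathrm{OPT}_{\tau+r}>0$ and*
$$\mathbb E\,\mathrm{val}_\tau(p)\le C\cdot\mathrm{OPT}_{\tau+r}/\rho.$$

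Multiplying $\ell$ by a constant changes $\rho$ by at most a constant factor, so the two parts match. Polynomial time corresponds to $\ell=\Theta(\log n)$.

For $r=0$, the last term of each minimum is redundant. Both factors are at most $1+(n/\ell)^{1/3}$. When $\ell\le n$, they reach this order at $\tau=\lfloor n/2\rfloor$ and $k=\lfloor n^{2/3}\ell^{1/3}\rfloor$.

**Theorem 2.** *On every network, the approximation guarantee of Theorem 1(a) can be achieved*

*(a) in polynomial time, with $\rho=1+\min\{n/k,\ \tau/(r+1)\}$;*

*(b) with $2^{O(\ell)}$ queries and unrestricted time, with $\rho=1+\sqrt{k/\ell}$.*

Taking $r=\lfloor\epsilon\tau\rfloor$ in (a) gives the factor $O(1/\epsilon)$. Theorem 1(b) shows that this order is necessary, already on stars, when $\sqrt{k/\ell}$ and $\tau/k$ are at least $1/\epsilon$.

### C. Marginals and Schedules with Small Support

For $x\in[0,1]^V$, let $Z_x$ contain each sensor $i$ independently with probability $x_i$. Define

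$$g_x(S)=\mathbb Ef(Z_x\cap S),\qquad u_x(W,S)=f(W)+\sum_{i\in S}x_i\,f(i\mid W).$$

The upper bounds $u_x$, and the arguments in this subsection, are standard [5], [6]. Let $\Lambda(f)$ consist of $0$ and the numbers $2^jf(\{i\})$ with $i\in V$ and $0\le j\le\lceil\log_2n\rceil$.

**Lemma 1.** *Let $S,W\subseteq V$, and let $A$ be a random set.*

*(a) If $\Pr[i\in A]\le x_i$ for all $i$, then $\mathbb Ef(A\cap S)\le u_x(W,S)$. In particular, $g_x(S)\le u_x(W,S)$.*

*(b) For $T=Z_x\cap S$, we have $\mathbb E\sum_{i\in S}x_if(i\mid T)\le g_x(S)$. Hence $\mathbb Eu_x(T,S)\le2g_x(S)$, and a set $A$ as in (a) satisfies $\mathbb Ef(A\cap S)\le2g_x(S)$.*

*(c) If $\Pr[i\in A]\ge\theta$ for all $i\in S$, then $\mathbb Ef(A\cap S)\ge\theta f(S)$.*

*(d) Some $\lambda\in\Lambda(f)$ satisfies $f(S)\le\lambda\le2f(S)$.*

*Proof.* For (a), take expectations in $f(A\cap S)\le f(W)+\sum_{i\in A\cap S}f(i\mid W)$.

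Now order the sensors, and let $T_{<i}$ be the part of $T$ preceding $i$. By independence, $g_x(S)=\sum_{i\in S}x_i\mathbb Ef(i\mid T_{<i})$. Since $f(i\mid T_{<i})\ge f(i\mid T)$, part (b) follows.

For (c), use $f(A\cap S)\ge\sum_{i\in A\cap S}f(i\mid S_{<i})$. For (d), note that $f(S)$ lies between the largest singleton value in $S$ and $n$ times that value. □

We work with marginals in

$$P=\Big\{x\in[1/n,1]^V:\ \sum_ix_i\le k+1\Big\},$$

and write $\gamma(x)=\min_{S\in\mathcal S_\tau}g_x(S)$. For $x\in P$, the strategy $p_x$ forms a plan from $k$ independent draws. Each draw gives sensor $i$ with probability $x_i/(k+1)$, and nothing with the remaining probability.

The *profile* of a schedule is the function $h$ whose value $h(S)$ is the average of $f(A\cap S)$ over its plans. It is again a utility.

**Lemma 2.** *(a) For $x\in P$ and $S\subseteq V$, we have $\mathbb E_{A\sim p_x}f(A\cap S)\ge g_x(S)/2$.*

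*(b) Given a strategy $p$, let $\mathrm{Sample}(p)$ be the schedule consisting of $N=40n^2k$ independent samples from $p$ and $N/n$ copies of each singleton. With probability at least $0.99$, its profile satisfies $h(S)\ge\frac14\mathbb E_{A\sim p}f(A\cap S)$ for every $S\subseteq V$.*

*Proof.* (a) Let $W$ be the part of $S$ drawn so far. By Lemma 1(a), the next draw gains at least $(g_x(S)-f(W))/(k+1)$ in expectation. After $k$ draws, the expected shortfall from $g_x(S)$ is therefore at most $(k/(k+1))^kg_x(S)\le g_x(S)/2$.

(b) Fix $S$ with $\mu=\mathbb Ef(A\cap S)>0$. If some $i\in S$ has $f(\{i\})\ge n\mu$, the singletons alone give $h(S)\ge\mu/2$. Otherwise each sampled value lies in $[0,kn\mu]$. By the Chernoff bound, their average is below $\mu/2$ with probability at most $e^{-N/(8kn)}=e^{-5n}$. A union bound finishes the proof, since $2^ne^{-5n}<0.01$ for $n\ge2$. □

## III. The **CERT** Algorithm

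A pair $(W,S)$ with small $u_x(W,S)$ certifies that the marginals $x$ do badly when the survivors are $S$. The certificate is affine in $x$, so it also gives a direction of improvement. Our algorithm follows these directions.

A *$\rho$-oracle* takes $x\in P$ and returns $W\subseteq V$ and $S\in\mathcal S_{\tau+r}$. With probability at least $1/2$, they must satisfy $u_x(W,S)\le\rho\,\gamma(x)$.

**Algorithm 1** CERT

1. Set $x^1=(1/n,\dots,1/n)$.
2. For $t=1,\dots,n^3+1$:
   - Call the oracle at $x^t$ independently $\lceil\log_2(100(n^3+1))\rceil$ times. Keep the pair $(W,S)$ with the least value $u_t=u_{x^t}(W,S)$.
   - If $u_t=0$, return any plan.
   - Put $w_i=f(i\mid W)/u_t$ for $i\in S$, and $w_i=0$ otherwise.
   - Let $x^{t+1}$ be the Euclidean projection of $x^t+w/n^2$ onto $P$.
3. Choose $t$ maximizing $u_t$, and return $\mathrm{Sample}(p_{x^t})$.

The projection subtracts a common nonnegative number from all coordinates and clips them to $[1/n,1]$. It can be computed by sorting.

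**Theorem 3.** *Given a $\rho$-oracle, **CERT** returns with probability at least $0.98$ a schedule $p$ with $\mathrm{val}_\tau(p)\ge\mathrm{OPT}_{\tau+r}/(16\rho)$.*

*Proof.* Let $v=\mathrm{OPT}_{\tau+r}$ be attained by $p^*$, and put $x_i^*=\max\{1/n,\Pr_{A\sim p^*}[i\in A]\}$. Then $x^*\in P$. By Lemma 1(a), every pair returned by the oracle satisfies

$$u_{x^*}(W,S)\ge v.\tag{1}$$

If $u_t=0$, then $f(W)=0$ and $f(i\mid W)=0$ for all $i\in S$. Thus $v=0$ and any plan suffices. Assume that this does not occur.

Suppose that $u_t<v/2$ in every iteration. By (1),

$$\langle w,x^*-x^t\rangle=\frac{u_{x^*}(W,S)-u_t}{u_t}>1.$$

Also $\|w\|_2\le\sum_iw_i\le n\sum_ix_i^tw_i\le n$. Projection onto $P$ does not increase the distance to $x^*$, so

$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-\frac2{n^2}+\frac1{n^2}.$$

The squared distance starts at most $n$, so it becomes negative after $n^3+1$ iterations. This contradiction shows that $\max_tu_t\ge v/2$.

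With probability at least $0.99$, every iteration has $u_t\le\rho\gamma(x^t)$. The selected point then has $\gamma(x^t)\ge v/(2\rho)$. Lemma 2 loses a further factor $8$, and fails with probability at most $0.01$. □

### A. The Sampling Oracle

For fixed $W$, minimizing $u_x(W,S)$ over $S$ is a linear problem. A good choice of $W$ would be a sparse random sample of the worst survivor set, which we do not know. Instead we sample from all of $V$, and then list sets that cover every subset of the sample without costing much more than it.

**Lemma 3.** *Let $Z\subseteq V$ satisfy $|Z|\le b\ell$, where $b$ is a positive integer. In time $2^{O(\ell)}$ one can compute a list $\mathcal W$ such that every $T\subseteq Z$ is contained in some $W\in\mathcal W$ with $f(W)\le4b\,f(T)$.*

*Proof.* Split $Z$ into blocks $D_1,\dots,D_\ell$ of size at most $b$. Enumerate all $\lambda\in\Lambda(f)$ and all nonnegative integer vectors $(a_1,\dots,a_\ell)$ with sum at most $2\ell$. There are $\binom{3\ell}{\ell}\le8^\ell$ such vectors. For each choice, set $W_0=\varnothing$ and

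$$W_j=W_{j-1}\cup\{i\in D_j:\ f(i\mid W_{j-1})\le a_j\lambda/\ell\},$$

and put $W_\ell$ in the list. Submodularity gives $f(W_\ell)\le\sum_jba_j\lambda/\ell\le2b\lambda$.

Given $T$, take $\lambda\in\Lambda(f)$ with $f(T)\le\lambda\le2f(T)$. If $\lambda=0$, any vector works. Otherwise define successively

$$m_j=\max_{i\in T\cap D_j}f(i\mid W_{j-1}),\qquad a_j=\lceil\ell m_j/\lambda\rceil,$$

where an empty maximum is $0$. By induction, $W_j$ contains $T_j=T\cap(D_1\cup\dots\cup D_j)$. For $i\in T\cap D_j$ we therefore have

$$f(i\mid W_{j-1})\le f(i\mid T_{j-1})\le f(T_j)-f(T_{j-1}).$$

Hence $\sum_jm_j\le f(T)\le\lambda$, and so $\sum_ja_j\le2\ell$. This vector is among those enumerated. Its set contains $T$ and has value at most $2b\lambda\le4bf(T)$. □

**Lemma 4.** *Let $x\in[0,1]^V$ have $\sum_ix_i\le K$, where $K\ge1$, and put $L=\lceil\sqrt{K/\ell}\rceil$. Let $\mathcal T$ be a nonempty family of subsets of $V$. Using $2^{O(\ell)}$ time and $2^{O(\ell)}$ minimizations of nonnegative linear functions over $\mathcal T$, one can find $W\subseteq V$ and $S\in\mathcal T$ such that, with probability at least $3/4$,*

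$$u_x(W,S)\le264\,L\min_{S'\in\mathcal T}g_x(S').$$

*Proof.* Draw $Z=Z_{x/L}$ and apply Lemma 3 with $b=\max\{1,\lceil|Z|/\ell\rceil\}$. For each $W\in\mathcal W$, minimize $u_x(W,S)$ over $S\in\mathcal T$. Return the best pair.

Let $S^*$ minimize $g_x$ over $\mathcal T$, and put $T=Z\cap S^*$. Lemma 1(b), applied to $x/L$, and monotonicity give

$$\mathbb E\sum_{i\in S^*}x_if(i\mid T)\le L\,\mathbb Ef(T)\le L\,g_x(S^*).$$

Thus $Y=32Lf(T)+\sum_{i\in S^*}x_if(i\mid T)$ has mean at most $33Lg_x(S^*)$. Also $\mathbb E|Z|\le K/L\le L\ell$. By Markov's inequality, with probability at least $3/4$ we have both $b\le8L$ and $Y\le264Lg_x(S^*)$.

In that event, the list contains a set $W\supseteq T$ with $f(W)\le32Lf(T)$. By submodularity, $u_x(W,S^*)\le Y$. □

### B. The Cut Oracle

The factors that depend on $\tau$ come from minimizing the profile of a sampled schedule. For a utility $h$, write $\eta(h)=\min_{S\in\mathcal S_\tau}h(S)$.

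**Lemma 5.** *Suppose that a procedure takes any utility $h$ and returns $S\in\mathcal S_{\tau+r}$ such that $h(S)\le\kappa\,\eta(h)$ with probability at least $3/4$. Then it yields an $O(\kappa)$-oracle, with polynomial overhead.*

*Proof.* Given $x\in P$, let $h$ be the profile of $\mathrm{Sample}(p_x)$. Run the procedure on $h$ to obtain $S$. Return $S$ together with a fresh sample $W=Z_x\cap S$.

Let $S^*$ attain $\gamma(x)$. Both $p_x$ and a uniformly random singleton have marginals at most $x$, so Lemma 1(b) gives $\mathbb Eh(S^*)\le2\gamma(x)$. By Lemma 2, Lemma 1(b) and Markov's inequality, each of the following holds with probability at least $0.99$:

$$g_x\le8h\text{ on all sets},\qquad h(S^*)\le200\gamma(x),\qquad u_x(W,S)\le200g_x(S).$$

With probability above $1/2$, all three hold and the procedure succeeds. Then $u_x(W,S)\le1600\kappa\,h(S^*)=O(\kappa)\gamma(x)$. □

The next lemma uses the Lagrangian technique of Hayrapetyan et al. [8]. It relies on the theorem that any submodular function given by a value oracle can be minimized in strongly polynomial time [7].

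**Lemma 6.** *For every network, utility $h$ and integer $j\ge0$, one can find in polynomial time a set $F$ with*

$$|F|\le\tau+j,\qquad h(S(F))\le\Big(1+\frac{4\tau}{j+1}\Big)\eta(h).$$

*Proof.* For $X\subseteq V$, let $\partial X$ be the set of sensors outside $X$ with a neighbour in $X\cup\{o\}$. The function $|\partial X|=|X\cup\partial X|-|X|$ is submodular, since its first term is a coverage function plus a constant. The definitions give $S(\partial X)\subseteq X$ and $\partial S(F)\subseteq F$.

Write $\eta=\eta(h)$. For $\mu>0$, compute $X$ minimizing $h(X)+\mu|\partial X|$. Comparison with an optimal survivor set gives

$$h(X)+\mu|\partial X|\le\eta+\mu\tau.\tag{2}$$

If $\eta>0$, take $\lambda\in\Lambda(h)$ with $\eta\le\lambda\le2\eta$, and let $\mu=2\lambda/(j+1)$. By (2), $|\partial X|\le\tau+(j+1)/2<\tau+j+1$ and $h(X)\le\eta+4\eta\tau/(j+1)$. So $F=\partial X$ works.

If $\eta=0$, take $\mu>0$ such that $\mu\tau$ is below every positive singleton value of $h$. Then (2) forces $h(X)=0$ and $|\partial X|\le\tau$.

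The algorithm tries all these candidates for $\mu$, and keeps the best $F$ of size at most $\tau+j$. □

In a tree, call the components left by removing $o$ the *branches*. A branch with no failed sensor survives entirely, and failing its top sensor silences it entirely. A nonnegative linear function is therefore minimized over $\mathcal S_\tau$ by silencing the $\tau$ heaviest branches, or all branches if there are fewer.

**Lemma 7.** *On a tree, for any utility $h$, one can find $S\in\mathcal S_\tau$ in time $2^{O(\ell)}$ such that $h(S)\le O(1+\sqrt{\tau/\ell})\,\eta(h)$ with probability at least $3/4$.*

*Proof.* Lemma 6 with $j=\tau$ gives $F_0$ with $|F_0|\le2\tau$ and $h(S(F_0))\le5\eta(h)$. Let $U$ be the set of branches meeting $F_0$, and let $V_0$ be the union of the other branches. Then $|U|\le2\tau$ and $h(V_0)\le5\eta(h)$.

For $J\subseteq U$, let $\phi(J)$ be the value of $h$ on the union of the branches in $J$. This is a utility on $U$. Put $\mathcal T=\{J\subseteq U:|U\setminus J|\le\tau\}$. The branches in $U$ missed by an optimal failure set form a member of $\mathcal T$, so $\min_{\mathcal T}\phi\le\eta(h)$.

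Apply Lemma 4 to $\phi$ and $\mathcal T$, with $x=(1,\dots,1)$ and $K=2\tau$. The linear minimizations are done by sorting. By Lemma 1(a), with probability at least $3/4$ the resulting $J\in\mathcal T$ has $\phi(J)\le264\lceil\sqrt{2\tau/\ell}\rceil\eta(h)$. Fail the tops of the branches in $U\setminus J$. The survivors have value at most $h(V_0)+\phi(J)$. □

### C. Two Direct Strategies

The remaining two bounds need no oracle. The second adapts the inverse-marginal sampling rule of Zhang, Tatti and Gionis [9].

**Lemma 8.** *(a) On every network, a uniformly random $k$-set has value at least $(k/n)\mathrm{OPT}_\tau$.*

*(b) On a star, one can sample in polynomial time from a strategy of value at least $\mathrm{OPT}_\tau/\max\{8,4\tau/k\}$.*

*Proof.* Part (a) follows from Lemma 1(c), since $f(S)\ge\mathrm{OPT}_\tau$ for every $S\in\mathcal S_\tau$.

For (b), define the *pool* of a set $I$ to be the $2\tau$ sensors with the largest positive marginals $f(i\mid I)$. If fewer have a positive marginal, the pool consists of all that do. Start from $I=\varnothing$. While $|I|<k$ and the pool has $2\tau$ members, add a pool member $i$ chosen with probability proportional to $1/f(i\mid I)$.

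Let $Q$ be the pool of the final $I$. With equal probabilities, output either $I$ or a uniformly random subset of $Q$ of size $\min\{k,|Q|\}$.

Fix $F$ with $|F|\le\tau$. In each step, all pool members contribute equally to the expected gain, and at least half of them lie outside $F$. By submodularity, $f(I\setminus F)$ is at least the sum of the gains of the chosen sensors outside $F$. Hence $\mathbb Ef(I\setminus F)\ge\frac12\mathbb Ef(I)$.

Let $\theta$ be the largest final marginal outside $Q$, or $0$ if $Q=V$. If $\theta>0$, then $|Q|=2\tau$ and $|I|=k$. The members of $Q$ had marginals at least $\theta$ throughout, so every step gained at least $\theta$. In all cases, then, $k\theta\le f(I)$. Every plan $A$ satisfies

$$f(A\setminus F)\le f(Q\setminus F)+f(A\setminus Q)\le f(Q\setminus F)+f(I)+k\theta.$$

It follows that $\mathrm{OPT}_\tau\le\mathbb Ef(Q\setminus F)+4\,\mathbb Ef(I\setminus F)$. By Lemma 1(c), our strategy earns at least

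$$\tfrac12\mathbb Ef(I\setminus F)+\tfrac12\min\{1,k/(2\tau)\}\,\mathbb Ef(Q\setminus F)$$

against $F$, which proves the claim. □

*Proof of Theorems 1(a) and 2.* Since $\mathrm{OPT}_{\tau+r}\le\mathrm{OPT}_\tau$, a guarantee without slack also holds with slack. Each term in the minima has its own algorithm.

- For $\sqrt{k/\ell}$, use Theorem 3 and Lemma 4, with $\mathcal T=\mathcal S_\tau$ and $K=k+1$. On trees, including stars, the linear minimizations are done by sorting. On general networks they can be done by exhaustive search without further queries.
- For $\tau/(r+1)$, use Theorem 3 and Lemmas 5 and 6, with $j=r$.
- For $\sqrt{\tau/\ell}$ on trees, use Theorem 3 and Lemmas 5 and 7.
- For $n/k$, and for $\tau/k$ on stars, use Lemmas 8 and 2(b).

Run the algorithm belonging to the smallest applicable term. □

## IV. Matching Lower Bounds

We now prove Theorem 1(b). The instance hides a group of highly redundant sensors, using the function of Svitkina and Fleischer [10]. Their function makes the adversary's task hard, but that does not by itself make scheduling hard. When $k=n$, for example, reading every sensor is optimal.

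We therefore give each sensor a little private information as well. A scheduler who knows the hidden group can compensate for its redundancy by sampling it heavily. A scheduler who cannot find the group samples it too rarely.

If $\rho<9$, take the star with independent fair bits, so that $f(A)=|A|$. Every strategy has value at most $k$, and $\mathrm{OPT}_{\tau+r}\ge k(n-\tau-r)/n\ge k/4$. The claim then holds with $C=36$. From now on, assume $\rho\ge9$.

### A. The Instance

Put $L=\lfloor(\rho-1)/8\rfloor$ and $q=\min\{k,\tau\}$. Then $L\ge1$ and $L\ge\rho/18$. In the star case $\tau\ge8kL$, so $q=k$. In the tree case $n\ge8kL$. In both cases,

$$L^2\ell\le q,\qquad 8L(r+1)\le\tau.$$

Define

$$s=\lfloor\tau/L\rfloor,\quad M=\tau+s,\quad d=\lceil k/s\rceil,\quad \alpha=\lceil q/L\rceil,\quad\beta=\lceil6\alpha/L\rceil.$$

Since $\tau/L\ge8(r+1)$ and $\alpha/L\ge q/L^2\ge\ell\ge1$, we have

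$$\frac\tau{2L}\le s\le\frac\tau L,\qquad r\le\frac s2,\qquad\frac qL\le\alpha\le\frac{2q}L,\qquad6\ell\le\beta\le\frac{7\alpha}L.\tag{3}$$

The network has $M$ *informative* branches of $d$ sensors each. Each consists of a top sensor adjacent to the sink and $d-1$ children of that sensor.

These branches fit among the $n$ sensors. If $d=1$, then $Md\le2\tau\le n$. In the star case $s\ge k$, so $d=1$ and the network is indeed a star. If $d>1$, then $d\le2k/s\le4kL/\tau$, and $Md\le8kL\le n$. Any remaining sensors are attached directly to the sink and have constant readings.

Let $V'$ be the union of the informative branches, and let $\pi(A)\subseteq\{1,\dots,M\}$ index those that meet $A$. For a set $R$ of $s$ informative branches, define

$$\psi_R(J)=\min\{|J|,\ \beta+|J\setminus R|,\ \alpha\},\qquad f_R(A)=\psi_R(\pi(A))+\frac\alpha k\,|A\cap V'|.$$

**Lemma 9.** *Up to a positive factor independent of $R$, the function $f_R$ is a joint entropy function.*

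*Proof.* Take a finite field $\mathbb F$ with more than $2^M$ elements, and a subspace $E\subseteq\mathbb F^\alpha$ of dimension $\min\{\alpha,\beta\}$. Choose vectors $v_j$ one at a time, first in $E$ for $j\in R$, and then in $\mathbb F^\alpha$ for $j\notin R$. Each vector must avoid every proper subspace of its ambient space that is spanned by earlier vectors. This is possible, because there are fewer than $|\mathbb F|$ such subspaces.

The vectors indexed by $J$ have rank

$$\min\{\alpha,\ |J\setminus R|+\min\{|J\cap R|,\dim E\}\}=\psi_R(J).$$

Let $\xi_1,\dots,\xi_k$ be independent and uniform in $\mathbb F^\alpha$. A sensor in branch $j$ reads $\langle v_j,\xi_1\rangle,\dots,\langle v_j,\xi_k\rangle$, together with $\alpha$ independent uniform field elements of its own. The readings of $A$ then have entropy $k\log|\mathbb F|\cdot f_R(A)$. □

### B. The Value of Knowing the Hidden Group

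**Lemma 10.** *For every $R$, the utility $f_R$ has $\mathrm{OPT}_{\tau+r}\ge\alpha/64$.*

*Proof.* Mix two options with equal probabilities:

1. Read a uniformly random $k$-subset of the $sd\ge k$ sensors in the branches of $R$.
2. Choose $q$ of the other $\tau$ informative branches uniformly at random, and read one sensor in each.

After at most $\tau+r$ failures, at least $s-r\ge s/2$ informative branches are intact. If at least $s/4$ of them lie in $R$, the first option delivers at least $k/4$ readings in expectation. It therefore earns at least $\alpha/4$.

Otherwise, fix $\lceil s/4\rceil$ intact informative branches outside $R$. Let $X$ count those chosen by the second option, which earns at least $\min\{X,\alpha\}$. By (3), the mean $\nu=q\lceil s/4\rceil/\tau$ of $X$ satisfies

$$\frac\alpha{16}\le\frac q{8L}\le\nu\le\frac qL\le\alpha.$$

Since $X$ is hypergeometric, $\mathbb EX^2\le\nu^2+\nu\le2\alpha\nu$. Using $\min\{X,\alpha\}\ge X-X^2/(4\alpha)$, we obtain $\mathbb E\min\{X,\alpha\}\ge\nu/2\ge\alpha/32$.

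In both cases, the mixture earns at least $\alpha/64$. □

*Proof of Theorem 1(b).* Choose $R$ uniformly at random. Let $f_0$ be defined like $f_R$, with $\psi_R(J)$ replaced by $\min\{|J|,\alpha\}$.

Fix a query $A$. Put $J=\pi(A)$, and fix $J'\subseteq J$ of size $\min\{|J|,\alpha\}$. If $f_R(A)\ne f_0(A)$, then $\beta+|J'\setminus R|<|J'|$, so $|J'\cap R|>\beta$. Since $s/M\le1/L$,

$$\Pr[f_R(A)\ne f_0(A)]\le\binom\alpha\beta L^{-\beta}\le\Big(\frac{e\alpha}{\beta L}\Big)^\beta\le2^{-\beta}\le2^{-6\ell}.$$

Fix the algorithm's random choices, and let $p_0$ be its output on $f_0$. Neither $p_0$ nor the queries in this run depend on $R$. By a union bound over these queries, the run on $f_R$ also returns $p_0$, except with probability at most $2^{-5\ell}\le1/n\le1/L$.

The adversary can fail the tops of the $\tau$ informative branches outside $R$. Writing $V_R$ for the union of the branches in $R$, this shows that under $f_R$,

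$$\mathrm{val}_\tau(p_0)\le\beta+\frac\alpha k\,\mathbb E_{A\sim p_0}|A\cap V_R|.$$

The mean of the right side over $R$ is at most $\beta+\alpha/L\le8\alpha/L$. No plan is worth more than $2\alpha$, so the exceptional event adds at most $2\alpha/L$.

Now average over the algorithm's random choices. Some fixed $R$ must have $\mathbb E\,\mathrm{val}_\tau(p)\le10\alpha/L$. By Lemma 10, this is at most $640\,\mathrm{OPT}_{\tau+r}/L$. Lemma 9 and the bound $L\ge\rho/18$ complete the proof. □

The guarantee in [1] allows an additive error $\epsilon f(V)$, with running time polynomial in $1/\epsilon$. Our instances have $f_R(V)\le2n\alpha$, so this error is negligible for $\epsilon=n^{-2}$. Hence that guarantee cannot be extended to all $\tau$ with $\mathrm{poly}(n,1/\epsilon)$ queries either.

## V. Related Works

Krause, Roper and Golovin [2], Limam and Naouach [1], and Chen et al. [3] combine multiplicative weights with greedy maximization to obtain robust randomized strategies. Their algorithms enumerate the adversary's options, so for our game they take polynomial time only when $\tau$ is constant.

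Wilder [4] handles exponentially many options and attains a $(1-1/e)^2$ fraction of the optimum, up to an additive error. His algorithm assumes an oracle for the adversary's best response to a product distribution. Theorem 3 shares the idea of working with marginals and such responses. Here approximate responses have to be constructed, and Theorem 1(b) shows that the resulting loss is unavoidable for any method.

Orlin, Schulz and Udwani [12] and Bogunovic et al. [13] select a single set, from which the adversary deletes $\tau$ elements. The latter paper attains a $0.387$ fraction asymptotically for $\tau=o(k)$. That formulation has optimum zero when $\tau\ge k$. Deletion-robust summaries [14], [9] allow the final set to be chosen after the deletions are known. The $O(1+\tau/k)$ bound of Lemma 8(b) follows readily from their ideas. What is new about that bound is its optimality whenever $\tau/k\le\sqrt{k/\ell}$.

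The adversary's problem is a constrained submodular minimization. Goemans et al. [11] approximate any utility everywhere within $O(\sqrt n\log n)$. Svitkina and Fleischer [10] give a sampling-based bicriteria algorithm with factor $O(\sqrt{n/\log n})$ for minimization under a cardinality lower bound, together with a matching query lower bound. We borrow their hidden-set function and their indistinguishability argument. Modular upper bounds appear in the minimization algorithms of Iyer, Jegelka and Bilmes [15], and Kumar et al. [16] use random samples to reduce the remaining marginal values. The minimization guarantees just mentioned grow with the size of the ground set or of the minimizer. A tight answer for schedules needs the dependence on $k$ and $\tau$ obtained in Lemmas 4 and 7.

## VI. Discussion and Conclusion

In the value oracle model, with $\tau\le n/2$, Theorem 1 determines up to constants the approximability of robust scheduled sampling on stars and trees. Theorems 1(b) and 2 also determine it for general networks when $k\le\tau$, if only queries are counted. Theorem 2(a) shows that the difficulty is confined to instances whose optimum falls sharply when slightly more sensors fail. If a fixed percentage of additional failures costs only a constant factor, then a constant-factor schedule can be computed in polynomial time on any network.

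Several questions remain. We have not optimized the constants or the running times, and we report no experiments. For general networks without slack, we do not know the optimal polynomial-time factor, or the optimal query-bounded factor when $\tau<k$. Finally, the hard entropy functions use large alphabets and are accessed only through their values. Explicit models, such as the Gaussian mixtures fitted in [1], may admit better algorithms.
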